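\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PE}{\mathsf{p}}
\newcommand{\hPE}{\widehat{\mathsf{p}}}
\newcommand{\rs}{\rho_{\mathrm{split}}}
\newcommand{\rj}{\rho_{\mathrm{joint}}}
\newcommand{\pn}[1]{\left\|#1\right\|_{\psi}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}

\title{From Dense to Sparse:\\ The Limits of Stable Positional Encodings for Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

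\begin{document}
\maketitle

\begin{abstract}
The size-generalization bounds of Alokhina and Li require a relative positional encoding (RPE) that converges to its continuous limit entrywise and at a polynomial rate. They verify this stability for random walks on graphs of average degree $n^\alpha$ with $\alpha>1/2$, and ask which encodings are stable in general. We determine how the answer depends on sparsity. Their condition is necessary for the three-step transition matrix, but it can be removed by computing the encoding differently: \emph{every} bounded RPE that satisfies their regularity assumptions and is stable on dense graphs has a stable discretization, with the same limit, for every $\alpha>0$. Without regularity there is exactly one threshold, at $\alpha=1/2$, and we characterize the stable encodings on each side of it. For the $k$-step random-walk kernel, the best exponent of any discretization is $0$ for $k=1$, $\max\{\alpha-1/2,0\}$ for $k=2$, and $\alpha/2$ for all $k\ge3$. Our main tool recovers the mean of an arbitrary statistic of a dense $N$-vertex sample from a sparse sample whose degree is polynomial in $N$ and $\log n$.
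\end{abstract}

\section{Introduction}

A graph Transformer lets every vertex attend to every other vertex, so it sees the edges only through its positional encoding. Whether the model behaves consistently on graphs of different sizes therefore depends on whether the encoding does.

\citet{AL} made this dependence quantitative. They call a relative positional encoding $\rho$-\emph{stable} if its entries on an $n$-vertex sample are within about $n^{-\rho}$ of their continuous limits, and their generalization bound contains a corresponding term $\widetilde O(n^{-\rho})$. Their example of a stable encoding on graphs is the $k$-step random-walk matrix with $k\ge3$. When the average degree is of order $n^\alpha$, they obtain $\rho=\min\{\alpha/2,\alpha-1/2\}$, which equals $\alpha-1/2$. They leave the characterization of stable encodings as an open problem.

This guarantee needs average degree above $\sqrt n$, which excludes most large networks. Results for sparser graphs treat particular encodings under structural assumptions, such as finite rank or positive semidefiniteness \citep{BCSY,KV23}. They do not say whether the barrier at $\sqrt n$ comes from the proof, from the formula used to compute the encoding, or from a lack of information in the graph. One might also expect many further barriers, since larger and larger cliques appear in the graph as $\alpha$ approaches $1$. Which encodings survive sparsification, and at what rate?

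\paragraph{Main Contribution.}
We fix the continuous encoding, which determines the limiting Transformer, and optimize over all ways of computing it from the sampled graph. For bounded encodings in the hypothesis class of Alokhina and Li, we prove that stability at one value of $\alpha$ implies stability at every $\alpha>0$ (Theorem~\ref{thm:lipschitz}). On arbitrary graphons with degrees bounded below, the setting of their random-walk result, we prove that the set of stable encodings changes exactly once, at $\alpha=1/2$. Both sets are characterized by approximation properties that do not involve sparsity (Theorem~\ref{thm:class}).

For random walks we find the optimal exponent for every $k$ and $\alpha$, with matching lower bounds (Theorem~\ref{thm:walk}). For $k\ge3$ it improves $\alpha-1/2$ to $\alpha/2$, holds for all $\alpha>0$, and is attained in polynomial time. A change of formula is necessary: with the usual three-step matrix and $\alpha<1/2$, a fixed one-layer Transformer converges to the wrong value (Proposition~\ref{prop:raw}).

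\section{Preliminaries}\label{sec:prelim}

We write $\pn{Z}=\inf\{t>0:\E e^{|Z|/t}\le2\}$ for the sub-exponential norm of a random variable, and $\clip_I$ for the projection onto an interval $I$. All functions are measurable.

\paragraph{The Data Model.}
We use the random graph model of \citet[Proposition~1]{AL}.

\begin{definition}[Graphon tokenset]
A graphon tokenset $\TT$ consists of a probability-metric space $(\chi,\dist,\mu)$, a feature map $f:\chi\to\mathbb R^{d_h}$ and a symmetric function $W:\chi^2\to[0,1]$. A sample $G$ of size $n$ and sparsity $\gamma\in(0,1]$ is generated by drawing $X_1,\dots,X_n$ independently from $\mu$, and then independent edges $A_{uv}=A_{vu}\sim\mathrm{Bernoulli}(\gamma W(X_u,X_v))$ for $u<v$, with $A_{uu}=0$. Only $A$ and the features $f(X_u)$ are observed. The sample is \emph{dense} if $\gamma=1$.
\end{definition}

Put $d=n\gamma$. \emph{Level} $\alpha\in(0,1]$ means $\gamma=n^{\alpha-1}$, so that $d=n^\alpha$. A \emph{domain} $\cD$ is any family of graphon tokensets. For $0<\delta\le1/2$, the domain $\cW_\delta$ consists of all those with $\deg(x):=\int W(x,z)\,d\mu(z)\ge\delta$ for every $x$.

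A domain is \emph{admissible} if its feature maps are uniformly bounded and uniformly Lipschitz, and there are constants $C_\chi,D_\chi\ge1$ with $\mu(B_{r/2}(x))\ge r^{D_\chi}/C_\chi$ for all its members, all $x$ and all $0<r\le1$.

\paragraph{Relative Positional Encodings.}
An \emph{encoding} is a function $\PE(x,y;\TT)$, defined for $\TT\in\cD$ and $x,y\in\chi$. We assume that it is uniformly bounded. After rescaling and treating coordinates separately, we may take its values in $[0,1]$. A \emph{discretization} is a permutation-equivariant function $\hPE(i,j;G)$ of the observed graph and features, which may depend on $n$ and $\gamma$. Clipping it to the range of $\PE$ never increases its error.

\begin{definition}[Stability; \citealp{AL}]\label{def:stable}
A discretization is $\rho$-stable on $\cD$ at level $\alpha$ if there are constants $R,C$ such that, for all $\TT\in\cD$, all $n$, all $i\ne j$ and all $\tau\ge1$,
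\[
\Pr\bigl[\,|\hPE(i,j;G)-\PE(X_i,X_j;\TT)|\ge Rn^{-\rho}\tau\,\bigr]\le Cn^2(e^{-\tau^2}+e^{-\tau}).
\]
It is \emph{fully} $\rho$-stable if this also holds for $i=j$. We denote by $\rho_\alpha(\PE)$ the supremum of the $\rho\ge0$ for which some $\rho$-stable discretization exists, and call $\PE$ \emph{stable at level $\alpha$} if $\rho_\alpha(\PE)>0$.
\end{definition}

The original definition corresponds to full stability. We separate the diagonal because it involves only one vertex and, as we show in Section~\ref{sec:overview}, has no threshold in $\alpha$.

The main example is the random-walk kernel on $\cW_\delta$:
\[
p^{(1)}(x,y)=\frac{W(x,y)}{\deg(x)},\qquad
p^{(k+1)}(x,y)=\int p^{(k)}(x,z)\,p^{(1)}(z,y)\,d\mu(z).
\]
It takes values in $[0,1/\delta]$. Its usual discretization is $n[P^k]_{ij}$, where $P$ is the transition matrix of the simple random walk on $G$.

\paragraph{The Transformer Architecture.}
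Starting from $h=f$, each layer replaces $h$ by
\[
h'(x)=\frac{\int e^{\ell(x,y)}\,\mathsf v(h(y))\,d\mu(y)}{\int e^{\ell(x,y)}\,d\mu(y)},
\qquad \ell(x,y)=\mathsf{logit}\bigl(h(x),h(y),\PE(x,y;\TT)\bigr).
\]
The output is $\Theta(\TT)=\mathsf{pool}(\int h\,d\mu)$. The output $\Theta(G)$ uses the empirical measure and $\hPE$ instead. Let $\mathcal H$ be the class of such models with a fixed depth, fixed Lipschitz bounds on $\mathsf{logit}$, $\mathsf v$ and $\mathsf{pool}$, and $\mathsf v(0)=0$. Suppose that $\cD$ is admissible, $\PE$ is uniformly Lipschitz in each argument, and $\hPE$ is fully $\rho$-stable. Theorem~1 of \citet{AL} then states that
\begin{equation}\label{eq:AL}
\E\sup_{\Theta\in\mathcal H}\|\Theta(G)-\Theta(\TT)\|_\infty
=O\Bigl(\bigl(n^{-1/(D_\chi+2)}+n^{-\rho}\bigr)\log n\Bigr).
\end{equation}
We use \eqref{eq:AL} only to draw consequences. None of our proofs relies on it.

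\section{Main Results}\label{sec:main}

\paragraph{Approximation by Probes.}
Our characterization compares an encoding with the means of statistics of finite dense samples.

\begin{definition}[Probe]\label{def:probe}
Given \emph{roots} $x,y\in\chi$, draw $Z_1,\dots,Z_N$ independently from $\mu$ and form the dense random graph on $x,y,Z_1,\dots,Z_N$. A \emph{probe} of size $N$ is any $[0,1]$-valued function $\Phi$ of the features of these vertices and of all edge indicators except that of $xy$. It is \emph{split} if, for every $a\in[N]$, it ignores at least one of the edges $xZ_a$ and $yZ_a$. Its mean is $q_\Phi(x,y;\TT)=\E[\Phi\mid x,y]$.

Let $\rj(\PE)$ be the supremum of the $\rho\ge0$ for which there are probes $\Phi_N$ of size $N$ with
\[
\sup_{\TT\in\cD}\pn{q_{\Phi_N}(x,y;\TT)-\PE(x,y;\TT)}=O(N^{-\rho}),\qquad (x,y)\sim\mu\otimes\mu .
\]
Define $\rs(\PE)$ in the same way using split probes.
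\end{definition}

A probe may count large cliques, use non-edges, or solve an optimization problem on the sample. The only extra restriction on a split probe is that it cannot ask whether a vertex is adjacent to both roots.

\paragraph{Main Theorems.}
Under the assumptions of \eqref{eq:AL}, sparsity affects the rate but not the set of available encodings.

\begin{theorem}[No Threshold for Lipschitz Encodings]\label{thm:lipschitz}
Let $\cD$ be admissible and let $\PE$ be uniformly Lipschitz in each argument. Suppose that $\PE$ has a fully $\rho_0$-stable discretization at some level $\alpha_0\in(0,1]$, with $\rho_0>0$. Then it has a fully $\rho$-stable discretization at every level $\alpha\in(0,1]$, for every
\[
\rho<\frac{\alpha}{6}\min\Bigl\{\rho_0,\ \frac12,\ \frac1{D_\chi}\Bigr\}.
\]
\end{theorem}

Thus, whenever \eqref{eq:AL} applies to a bounded encoding on dense graphs, it gives a polynomial rate at every polynomial degree. The Transformer's weights and its continuous limit stay the same, and only the computation of the encoding changes. The graphon $W$ itself need not be continuous.

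Next we drop all regularity assumptions.

\begin{theorem}[Classification of Stable Encodings]\label{thm:class}
For every domain $\cD$ and every encoding $\PE$,
\begin{align}
\frac{\alpha}{6}\min\Bigl\{\rs(\PE),\frac12\Bigr\}&\le\rho_\alpha(\PE)\le\rs(\PE)
&&\text{if }0<\alpha\le\tfrac12,\label{eq:low}\\
\frac{2\alpha-1}{6}\min\Bigl\{\rj(\PE),\frac12\Bigr\}&\le\rho_\alpha(\PE)\le\rj(\PE)
&&\text{if }\tfrac12<\alpha<1.\label{eq:high}
\end{align}
For $\cD=\cW_\delta$, \eqref{eq:high} also holds at $\alpha=1$. On this domain, an encoding is therefore stable at level $\alpha\in(0,1/2]$ if and only if $\rs>0$, and at level $\alpha\in(1/2,1]$ if and only if $\rj>0$. These two sets of encodings are different.
\end{theorem}

In particular, on $\cW_\delta$ the condition $\alpha>1/2$ suffices for every encoding that is stable on dense graphs, and no weaker condition does. For random walks we can determine the exponents exactly.

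\begin{theorem}[Optimal Random-Walk Exponents]\label{thm:walk}
On $\cW_\delta$, for every $\alpha\in(0,1]$,
\[
\rho_\alpha(p^{(k)})=
\begin{cases}
0,&k=1,\\
\max\{\alpha-\frac12,\,0\},&k=2,\\
\alpha/2,&k\ge3.
\end{cases}
\]
For each fixed $k\ge3$, there is a polynomial-time discretization whose error has $\pn{\cdot}$-norm $O(n^{-\alpha/2}\log n)$ at every entry, including the diagonal. The matching lower bound holds already for the single graphon $W(x,y)=(1+xy)/2$ on $[-1,1]$ with constant features.
\end{theorem}

The exponent $\alpha-1/2$, which \citet{AL} obtain for $k\ge3$, is thus the optimal one for $k=2$. Theorem~\ref{thm:walk} also shows that the factors $\alpha$ and $2\alpha-1$ in Theorem~\ref{thm:class} are optimal up to an absolute constant. Finally, the usual discretization cannot give these results.

\begin{proposition}[Failure of the Transition Matrix]\label{prop:raw}
Let $\chi=\{-1,1\}$ with the uniform measure, $f(x)=x$ and $W\equiv1/2$, so that $p^{(k)}\equiv1$.
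\begin{enumerate}
\item[(a)] If $\lceil k/2\rceil\alpha\le1$, then $\max_{i,j}n[P^k]_{ij}\ge3/2$ with probability tending to one. Hence $nP^3$ and $nP^4$ are not fully $\rho$-stable for any $\rho>0$ when $\alpha\le1/2$.
\item[(b)] For every $\alpha<1/2$ there is a one-layer Transformer with Lipschitz components, independent of $n$, such that $\Theta(\TT)=0$ but $\Theta(G)\to\tanh(1)$ in probability when $nP^3$ is used as the encoding.
\end{enumerate}
\end{proposition}

\subsection{Comparison with Earlier Work}

For message passing networks, the size-dependent term in the bound of \citet{MKL} decays when $\alpha>1-1/(2D_\chi+2)$. \citet{KV23} reach logarithmic degree for eigenvector and distance encodings. They filter the spectrum of the graph matrix to restore convergence, in mean square, for block models and positive semidefinite kernels. Our random-walk estimator shares the idea of denoising before taking powers, but its guarantee is entrywise and holds for all of $\cW_\delta$. More recent work studies size transfer with convolutional encodings \citep{PV} and transfer between different graphons \citep{Zhu}.

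It is well known that methods based on common neighbors need degree $\sqrt n$. \citet{BCSY} pass this barrier entrywise for Lipschitz kernels of finite rank by using longer paths. Theorem~\ref{thm:class} identifies the encodings for which the barrier binds every method, and shows that there is no other barrier. The row-matching step in the proof of Theorem~\ref{thm:lipschitz} follows the nearest-neighbor idea of that literature; see also \citet{ZLZ}.

Graph limit theory gives a qualitative transfer from dense to sparse samples for parameters without roots. Estimable parameters are continuous in cut distance \citep{BCLSV}, and sparse samples determine the graphon in that distance \citep{KV19}. However, the usual counting lemma loses a factor $2^{O(N^2)}$ for a general $N$-vertex statistic, so this route only handles $N$ of order $\sqrt{\log d}$. Some exponential loss is inherent in the cut distance. The graphon $\langle x,y\rangle \bmod 2$ on $\mathbb F_2^r$ is within $2^{-r/2}$ of the constant $1/2$, yet the $\mathbb F_2$-rank of a $2r\times2r$ off-diagonal block of the adjacency matrix distinguishes the two. Our argument handles $N$ as large as a power of $d$.

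A comparable passage to polynomial loss was recently made by \citet{CS}, who convert property testers into distance estimators within the dense graph model. Our proof combines several standard ideas:
\begin{itemize}
\item the edge-by-edge replacement behind the counting lemma \citep{Lovasz};
\item classifying vertices by their adjacency to a sample \citep{GGR};
\item fitting a bounded model that agrees with the data on a family of tests, as in dense model theorems \citep{GT,RTTV}, multicalibration \citep{DLLT} and minimum-distance estimation \citep{Yatracos}.
\end{itemize}

\section{Proof Overview}\label{sec:overview}

The central step is to estimate the mean of any probe from a sparse graph. The probe cannot simply be run on that graph, where a typical set of $N$ vertices may span no edges at all.

\begin{theorem}[From Dense to Sparse]\label{thm:transfer}
Let $\Phi$ be a probe of size $N\ge2$ and let $\gamma\in(0,1]$. Put $s=n\gamma$ if $\Phi$ is split and $s=n\gamma^2$ otherwise. If $s\ge N^5$, there is a discretization $\widehat q$ such that, for every graphon tokenset and all $i\ne j$,
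\[
\pn{\widehat q(i,j;G)-q_\Phi(X_i,X_j;\TT)}\le C\,\frac{N^2(\sqrt N+\log n)}{\sqrt s},
\]
where $C$ is an absolute constant. If $\Phi$ ignores all edges at the roots, the term $\log n$ can be omitted.
\end{theorem}

We fit a dense weighted graph to the sparse one and run the probe on the fit. To compare the fit with the truth, we switch the probe's edges from one model to the other, one at a time. Once the other $N-2$ vertices are fixed, the effect of a switch depends on each endpoint only through its observed feature and an $N$-bit string. So there are just $e^{O(Nn)}$ linear tests that the fit must pass, however complicated the probe is. The sparse graph estimates all of them to within $O(\sqrt{N/d})$. A second fit handles the edges at the roots. It uses their $O(n\gamma)$ neighbors for a split probe, and also their $O(n\gamma^2)$ common neighbors for a general one. Appendix~\ref{apx:transfer} gives the details.

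The next two lemmas, proved in Appendix~\ref{apx:probes}, construct probes from discretizations.

\begin{lemma}[Necessity]\label{lem:necessity}
We have $\rho_\alpha\le\rho_1$ for all $\alpha$, $\rho_\alpha\le\rj$ for $\alpha<1$, and $\rho_\alpha\le\rs$ for $\alpha\le1/2$. On $\cW_\delta$, also $\rho_1\le\rj$.
\end{lemma}

\begin{lemma}[Splitting a Lipschitz Encoding]\label{lem:split}
If $\cD$ is admissible and $\PE$ is uniformly Lipschitz in each argument, then $\rs\ge\min\{\rho_1,1/D_\chi\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The upper bounds are Lemma~\ref{lem:necessity}. For the lower bounds, suppose that probes approximate $\PE$ at rate $N^{-\rho}$. Put $\kappa=\alpha$ if they are split, and $\kappa=2\alpha-1>0$ otherwise. Apply Theorem~\ref{thm:transfer} with $N=\lfloor n^{\kappa/6}\rfloor$ and $s\ge n^\kappa$. By the triangle inequality,
\begin{equation}\label{eq:rate}
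\pn{\widehat q(i,j;G)-\PE(X_i,X_j;\TT)}=O\bigl(n^{-\kappa\rho/6}+n^{-\kappa/12}\log n\bigr).
\end{equation}
Markov's inequality gives stability for every exponent below $\frac\kappa6\min\{\rho,\frac12\}$. Small values of $n$ are absorbed into $R$. Finally, Theorem~\ref{thm:walk}, which is proved independently, shows that $p^{(2)}$ separates the two sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lipschitz}]
Lemmas~\ref{lem:necessity} and~\ref{lem:split} give $\rs\ge\min\{\rho_0,1/D_\chi\}$. For split probes, \eqref{eq:rate} holds with $\kappa=\alpha$ at every level $\alpha\in(0,1]$. This handles $i\ne j$.

For the diagonal, keep each edge of the dense graph on $x,Z_1,\dots,Z_N$ with probability $(N+1)^{\alpha_0-1}$. Evaluate the given discretization at the diagonal entry of $x$, and average over the thinning. This probe ignores $y$, so it is split. By Lemma~\ref{lem:norm} below, its mean approximates $\PE(x,x;\TT)$ at rate $N^{-\rho_0}\log N$. Apply \eqref{eq:rate} to the encoding $(x,y)\mapsto\PE(x,x;\TT)$, and average the resulting estimates over $j\ne i$. This last step uses no regularity.
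\end{proof}

\subsection{Random-Walk Encodings}

The matrix $nP^3$ fails because a walk can leave $i$, return, and then cross an edge $ij$. Such walks contribute about $n/d^2$ to the entry $(i,j)$. Below degree $\sqrt n$ these entries diverge, and softmax can concentrate on them.

Our estimator keeps the observed edges for the first and last steps. For the inner steps it uses a matrix with entries in $[0,1]$ that is close to $A/\gamma$ in operator norm. The operator norm controls the error of the inner steps, and the entrywise bound lets us average out the noise in the two outer steps separately. For $k=2$ there is no inner step, and only common neighbors can reveal whether two otherwise unrelated rows of the graphon are correlated. Appendix~\ref{apx:walk} proves Theorem~\ref{thm:walk} and Proposition~\ref{prop:raw}.

\section{Discussion and Outlook}

We have determined which bounded graphon encodings admit a stable discretization at each polynomial sparsity, and the best exponent for random-walk kernels. The results concern the RPE term of \eqref{eq:AL} and leave its other term unchanged.

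Several questions remain. The general estimator of Theorem~\ref{thm:transfer} uses exponentially many tests, and we do not know when it can be made efficient. We do not claim that the constant $1/6$ is optimal, and our estimators take $\gamma$ as an input. The obstruction at $\alpha=1/2$ comes from a fraction of order $1/n$ of the vertex pairs. Definition~\ref{def:stable} rules out such exceptional pairs, and it would be useful to know how many of them a Transformer can tolerate.

\appendix

\paragraph{Overview.}
Appendix~\ref{apx:prelim} collects standard probabilistic tools. Appendix~\ref{apx:main} proves Theorem~\ref{thm:transfer} and Lemmas~\ref{lem:necessity} and~\ref{lem:split}. Appendix~\ref{apx:walk} treats random walks.

\section{Preliminaries}\label{apx:prelim}

In this section $C$ denotes an absolute constant.

\begin{lemma}\label{lem:norm}
Conditional expectation does not increase $\pn{\cdot}$, and $\Pr[|Z|>t\pn Z]\le2e^{-t}$. Moreover, for $K\ge2$:
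\begin{enumerate}
\item[(a)] If $\Pr[|Z|>at]\le Ke^{-t}$ for all $t\ge1$, then $\pn Z\le Ca\log K$.
\item[(b)] $\pn{\max_{i\le K}|Z_i|}\le C\log K\,\max_i\pn{Z_i}$.
\item[(c)] If $\E_{\mathbb P}(d\mathbb P'/d\mathbb P)^2\le K$, then the norm of $Z$ under $\mathbb P'$ is at most $C\log K$ times its norm under $\mathbb P$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims follow from the inequalities of Jensen and Markov. Part (a) follows by integrating the tail, and (b) by a union bound and (a). For (c), Cauchy--Schwarz gives $\mathbb P'(E)\le\sqrt{K\,\mathbb P(E)}$ for every event $E$, so (a) applies.
\end{proof}

By (a), a $\rho$-stable discretization has error norm $O(n^{-\rho}\log n)$. Conversely, error norm $O(n^{-\rho})$ implies $\rho$-stability. Since all our exponents are suprema, we may work with $\pn{\cdot}$ and ignore logarithmic factors.

\begin{lemma}\label{lem:bern}
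Let $(I_e)$ be at most $K$ independent Bernoulli variables with means at most $\pi$. Let $\cF$ be a finite family of vectors with entries in $[-2,2]$, and put $\Lambda=\log(2|\cF|)$. Then
\[
\pn{\max_{F\in\cF}\Bigl|\frac1{K\pi}\sum_eF_e(I_e-\E I_e)\Bigr|}
\le C\Bigl(\sqrt{\frac{\Lambda}{K\pi}}+\frac{\Lambda}{K\pi}\Bigr).
\]
\end{lemma}

\begin{proof}
Each unnormalized sum has variance at most $4K\pi$ and terms bounded by $2$. By Bernstein's inequality and a union bound, their maximum exceeds $C(\sqrt{K\pi(\Lambda+t)}+\Lambda+t)$ with probability at most $e^{-t}$. Now use $\Lambda+t\le3\Lambda t$ for $t\ge1$, and Lemma~\ref{lem:norm}(a).
\end{proof}

\begin{lemma}\label{lem:ustat}
Let $U$ be the average of a $[0,1]$-valued function over all ordered $N$-tuples of distinct members of an i.i.d.\ sample of size $m$. Then $\pn{U-\E U}\le CN/\sqrt m$.
\end{lemma}

\begin{proof}
Changing one member changes $U$ by at most $N/m$. Apply McDiarmid's inequality.
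\end{proof}

We often apply these bounds conditionally. A deterministic bound on a conditional $\pn{\cdot}$-norm also bounds the unconditional norm.

For lower bounds we use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the fact that $\mathrm{KL}$ is at most the chi-square divergence, and Le Cam's \emph{two-point bound}. The latter says that if two laws have total variation distance at most $1/2$ and their targets differ by at least $2t$, then for any estimator the two probabilities of an error of at least $t$ sum to at least $1/2$.

\section{Deferred Proofs of the Main Results}\label{apx:main}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{apx:transfer}

Take $(i,j)=(1,2)$ and $V=\{3,\dots,n\}$, and let $A_V$ be the adjacency matrix restricted to $V$. Since $n\ge N^5$, we have $n-N-1\ge n/2$.

\paragraph{Models.}
A \emph{model} is a pair $(B,\theta)$. Here $B\in[0,1]^{V\times V}$ is symmetric with zero diagonal, and $\theta=(\theta_v)_{v\in V}$ is a family of distributions on $\{0,1\}^2$. We run the probe on a model as follows.
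\begin{itemize}
\item Fill slots $1,\dots,N$ with uniformly random distinct vertices $u_1,\dots,u_N\in V$. The roots and the slots carry the observed features of their vertices.
\item Independently, join slots $a<b$ with probability $B_{u_au_b}$.
\item Independently, give slot $a$ a \emph{mark} $\xi_a\sim\theta_{u_a}$. Its two bits are the edges from that slot to the roots.
\end{itemize}
Let $Q(B,\theta)$ be the expected value of $\Phi$ in this experiment.

In the true model $(B^*,\theta^*)$, we set $B^*_{vw}=W(X_v,X_w)$ for $v\ne w$, and let $\theta^*_v$ be the product of Bernoulli laws with means $W(X_1,X_v)$ and $W(X_2,X_v)$. Given $X_1,X_2$, the variable $Q(B^*,\theta^*)$ is an average as in Lemma~\ref{lem:ustat}, with mean $q_\Phi(X_1,X_2;\TT)$. Hence
\begin{equation}\label{eq:vertex}
\pn{Q(B^*,\theta^*)-q_\Phi(X_1,X_2;\TT)}\le CN/\sqrt n.
\end{equation}

\paragraph{Tests for the inner edges.}
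Fix slots $a<b$. A \emph{context} specifies distinct vertices for the other $N-2$ slots, their marks, and all edges among them. A \emph{type} is a string in $\{0,1\}^N$ that specifies the mark of one further slot and its $N-2$ edges to the context.

Given a context and arbitrary maps $\sigma,\sigma':V\to\{0,1\}^N$, define $J\in[-1,1]^{V\times V}$ as follows. Set $J_{vw}=0$ if $v=w$ or if either vertex belongs to the context. Otherwise, put $v$ in slot $a$ with type $\sigma(v)$, put $w$ in slot $b$ with type $\sigma'(w)$, and set
\[
J_{vw}=\Phi(\text{edge $ab$ present})-\Phi(\text{edge $ab$ absent}).
\]
Let $\cJ$ be the family of all these matrices. It depends only on $\Phi$ and the observed features, and
\[
|\cJ|\le N^2\cdot n^N4^N2^{N^2}\cdot4^{Nn}=e^{O(Nn)}.
\]
Define the seminorm $\|E\|_\cJ=\max_{J\in\cJ}|n^{-2}\sum_{v,w}E_{vw}J_{vw}|$. We claim that, for any two models with the same $\theta$,
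\begin{equation}\label{eq:edges}
|Q(B,\theta)-Q(B',\theta)|\le2N^2\|B-B'\|_\cJ .
\end{equation}

To prove this, switch the $\binom N2$ pairs of slots from $B$ to $B'$ one at a time. Up to sign, switching $ab$ changes the expectation by
\begin{equation}\label{eq:switch}
\E\Bigl[(B-B')_{u_au_b}\bigl(\Phi(ab\text{ present})-\Phi(ab\text{ absent})\bigr)\Bigr],
\end{equation}
where every other pair of slots uses the matrix currently assigned to it. We generate the randomness in \eqref{eq:switch} in three stages.
\begin{enumerate}
\item Draw the context.
\item For every $v$ outside the context, independently draw the type $\sigma(v)$ that slot $a$ would receive if $u_a=v$. Independently, draw types $\sigma'(w)$ for slot $b$ in the same way.
\item Choose $(u_a,u_b)$ uniformly among the ordered pairs of distinct vertices outside the context, and use the types already drawn.
\end{enumerate}
This gives the correct joint law, because the types of $a$ and $b$ are independent given the context and $(u_a,u_b)$. Conditionally on the first two stages, \eqref{eq:switch} equals
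\[
\frac{1}{(n-N)(n-N-1)}\sum_{v,w}(B-B')_{vw}J_{vw}
\]
for some $J\in\cJ$. Its absolute value is at most $4\|B-B'\|_\cJ$. Summing over the pairs of slots proves \eqref{eq:edges}.

\paragraph{Fitting the inner edges.}
Let $\widehat B$ minimize $\|B-A_V/\gamma\|_\cJ$ over the matrices allowed in a model. The minimizers form a compact convex set, and we choose its element of least Euclidean norm. Since $B^*$ is a candidate,
\[
\|\widehat B-B^*\|_\cJ\le2\|A_V/\gamma-B^*\|_\cJ.
\]
Condition on $X=(X_1,\dots,X_n)$. Apply Lemma~\ref{lem:bern} to the edges inside $V$, with coefficients $J_{vw}+J_{wv}$, $K=n^2$, $\pi=\gamma$ and $\Lambda=O(Nn)$. Since $d\ge N$, the lemma and \eqref{eq:edges} give
\begin{equation}\label{eq:edgefit}
\pn{Q(\widehat B,\theta^*)-Q(B^*,\theta^*)}\le CN^2\sqrt{N/d}.
\end{equation}

\paragraph{Tests for the root edges.}
We now keep $\widehat B$ fixed. For a mark $\xi=(\xi^1,\xi^2)$, write $\xi^{12}=\xi^1\xi^2$. For $S\in\{1,2,12\}$, let $\theta_v^S$ be the mean of $\xi^S$ under $\theta_v$.

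Fix a slot $a$, together with distinct vertices and marks for the other slots. For an unused vertex $v$, let $g_v(\xi)$ be the mean of $\Phi$ when slot $a$ holds $v$ with mark $\xi$, and all edges between slots are drawn from $\widehat B$. Expand
\[
g_v(\xi)=g_v(0,0)+F^1_v\xi^1+F^2_v\xi^2+F_v^{12}\xi^{12},
\]
and set $F^S_v=0$ for the used vertices. All coefficients lie in $[-2,2]$. If $\Phi$ is split, then $g_v$ ignores one bit, so $F^{12}=0$.

Let $\cF^S$ be the family of all vectors $F^S$ obtained in this way, so that $|\cF^S|\le N(4n)^N$. For an array $y=(y^S_v)$, put
\[
\|y\|_\cF=\sum_S\max_{F\in\cF^S}\Bigl|\frac1n\sum_vF_vy_v^S\Bigr|.
\]
Switch the slots from $\theta$ to $\theta'$ one at a time, and condition on the vertices and marks of the other slots. Up to sign, each switch changes the conditional mean by $(n-N-1)^{-1}\sum_{S,v}F_v^S(\theta-\theta')_v^S$. Therefore
\begin{equation}\label{eq:marks}
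|Q(\widehat B,\theta)-Q(\widehat B,\theta')|\le2N\|\theta-\theta'\|_\cF .
\end{equation}

\paragraph{Fitting the root edges.}
Define the observed array
\[
Y_v^1=A_{1v}/\gamma,\qquad Y_v^2=A_{2v}/\gamma,\qquad Y_v^{12}=A_{1v}A_{2v}/\gamma^2 .
\]
Let $\widehat\theta$ be the minimizer of $\|\theta-Y\|_\cF$ of least Euclidean norm, among families of distributions on $\{0,1\}^2$. Then $\|\widehat\theta-\theta^*\|_\cF\le2\|Y-\theta^*\|_\cF$.

Condition on $X$ and $A_V$. This fixes $\widehat B$ and the families $\cF^S$. For each $S$, the variables $Y^S_v$ remain independent over $v$, with means $(\theta^*)^S_v$. Apply Lemma~\ref{lem:bern} with $K=n$ and $\Lambda=O(N\log n)$, taking $\pi=\gamma$ for $S=1,2$ and $\pi=\gamma^2$ for $S=12$. The last term vanishes for a split probe, so $n\pi\ge s\ge1$ in every term that occurs. With \eqref{eq:marks}, we obtain
\begin{equation}\label{eq:markfit}
\pn{Q(\widehat B,\widehat\theta)-Q(\widehat B,\theta^*)}\le CN^2\log n/\sqrt s .
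\end{equation}

\paragraph{Combining the bounds.}
Set $\widehat q(1,2;G)=Q(\widehat B,\widehat\theta)$. This uses only observed data. The test families and both tie-breaking rules commute with relabeling, so $\widehat q$ is equivariant. Adding \eqref{eq:vertex}, \eqref{eq:edgefit} and \eqref{eq:markfit}, and using $s\le d\le n$, proves the bound. If $\Phi$ ignores the root edges, the left side of \eqref{eq:markfit} is zero. \qed

\subsection{Constructing Probes}\label{apx:probes}

Below we describe probes that use auxiliary randomness, and bound $\pn{\Phi-\PE}$. This suffices: averaging over that randomness, and then passing to $q_\Phi$, are conditional expectations that fix $\PE(x,y;\TT)$. A probe can also be regarded as a probe of any larger size.

\begin{proof}[Proof of Lemma~\ref{lem:necessity}]
Let $\hPE$ be a $[0,1]$-valued discretization at level $\alpha$ whose error norm is at most $\varepsilon_n$ on $\cD$. Keeping each edge of a dense sample with probability $\gamma$ produces a sample at level $\alpha$. Applying $\hPE$ and averaging over the thinning shows that $\rho_1\ge\rho_\alpha$.

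\emph{The case $\alpha<1$.}
Let $n=N+2$ be large enough that $\gamma\le1/2$. Thin the dense graph of Definition~\ref{def:probe}, declare the edge $xy$ absent, and apply $\hPE$ at the roots. This is a probe. The joint law of the latent points and the resulting graph has density at most $(1-\gamma)^{-1}\le2$ with respect to the true sampling law. By Lemma~\ref{lem:norm}(c), the error norm is $O(\varepsilon_n)$. Hence $\rj\ge\rho_\alpha$.

\emph{The case $\alpha\le1/2$.}
Again let $n=N+2$ and $\gamma\le1/2$, but now use $2N$ auxiliary vertices. For each $a\le N$, retain $Z_a$ or $Z_{N+a}$ according to a fair coin.
\begin{itemize}
\item If $Z_a$ is retained, keep its edge to $x$, if present, with probability $2\gamma$, and declare its edge to $y$ absent.
\item If $Z_{N+a}$ is retained, do the same with $x$ and $y$ interchanged.
\end{itemize}
Keep each edge between retained vertices with probability $\gamma$, declare $xy$ absent, and apply $\hPE$. This probe is split.

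The retained latent points are i.i.d.\ with law $\mu$ and are independent of the coins. For such a point $z$, put $b=\gamma W(x,z)$ and $c=\gamma W(y,z)$. Its pair of root edges equals $(1,0),(0,1),(0,0),(1,1)$ with probabilities $b,\,c,\,1-b-c,\,0$. Each probability differs by $bc$ from its value under the true product law. If $bc=0$ the two laws agree. Otherwise, the chi-square divergence from the true law is
\[
\frac{(bc)^2}{b(1-b)\,c(1-c)}\le4\gamma^2 .
\]
The density of the whole simulated law therefore has second moment at most $2(1+4\gamma^2)^N$. This is at most $2e^4$, because $n\gamma^2\le1$. Lemma~\ref{lem:norm}(c) gives error norm $O(\varepsilon_n)$, and so $\rs\ge\rho_\alpha$.

\emph{The case $\alpha=1$ on $\cW_\delta$.}
Let $G^-$ be $G$ with the edge $12$ removed, so that $\hPE(1,2;G^-)$ is a probe. Given $W$, put $W'=(1-n^{-2})W+n^{-2}/2$. The corresponding tokenset $\TT'$ lies in $\cW_\delta$.

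Under $W'$, the edge $12$ is absent with conditional probability at least $n^{-2}/2$. Thus the law of $(X,G^-)$ has density at most $2n^2$ with respect to the law of $(X,G)$. By Lemma~\ref{lem:norm}(c), both $\hPE(1,2;G^-)$ and $\hPE(1,2;G)$ are within $O(\varepsilon_n\log n)$ of $\PE(X_1,X_2;\TT')$ in norm. Hence, under $W'$,
\[
\pn{\hPE(1,2;G^-)-\hPE(1,2;G)}=O(\varepsilon_n\log n).
\]
Each edge outcome has probability under $W'$ at least $1-n^{-2}$ times its probability under $W$. So the sampling law under $W$ has density at most $(1-n^{-2})^{-n^2/2}\le2$ with respect to the law under $W'$, and the last display also holds under $W$. The triangle inequality gives $\rj\ge\rho_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $L\ge1$ be a Lipschitz constant for $\PE$, and let $\hPE$ be a $[0,1]$-valued dense discretization with error norm $O(n^{-\rho})$. Use auxiliary vertices $Z_1,\dots,Z_N$ and $Z'_1,\dots,Z'_N$. Apply $\hPE$ to three induced subgraphs:
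\begin{itemize}
\item on $x$ and the $Z_u$, to obtain estimates $a_u$ of $\PE(x,Z_u)$;
\item on the $Z'_v$ and the $Z_u$, to obtain estimates $b_{vu}$ of $\PE(Z'_v,Z_u)$;
\item on the $Z'_v$ and $y$, to obtain estimates $c_v$ of $\PE(Z'_v,y)$.
\end{itemize}
Choose $v$ to minimize $\max_u|a_u-b_{vu}|$, and output $c_v$. This probe ignores the edges $xZ'_v$ and $yZ_u$, so it is split.

Let $\eta$ be the largest error among all these estimates. Each subgraph is a dense sample on at least $N$ vertices, so $\pn\eta=O(N^{-\rho}\log N)$. Put $r_1=\min_v\dist(x,Z'_v)$ and $r_2=\min_u\dist(y,Z_u)$.

The index attaining $r_1$ has objective value at most $Lr_1+2\eta$. The chosen index $v$ therefore satisfies
\[
|\PE(x,Z_u)-\PE(Z'_v,Z_u)|\le Lr_1+4\eta\qquad\text{for every }u.
\]
Taking the $u$ that attains $r_2$ gives
\[
|c_v-\PE(x,y)|\le Lr_1+2Lr_2+5\eta .
\]
The left side is at most $1$, so we may replace each $r_l$ by $\min\{r_l,1\}$. Admissibility gives $\Pr[r_l>t]\le\exp(-Nt^{D_\chi}/C_\chi)$ for $t\le1$. Since $D_\chi\ge1$, it follows that $\pn{\min\{r_l,1\}}=O(N^{-1/D_\chi})$. This proves the lemma.
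\end{proof}

\section{Random-Walk Encodings}\label{apx:walk}

\subsection{The Estimator for Theorem~\ref{thm:walk}}

Fix $k\ge2$, $n\ge4$ and vertices $i,j$, which may coincide if $k\ge3$. Let $V=[n]\setminus\{i,j\}$ and $m=|V|\ge n/2$. In this subsection, $Z\preceq\varepsilon$ means $\pn Z\le C_{k,\delta}\,\varepsilon\log n$.

For $u\in[n]$ and $r\in\{i,j\}$, define
\[
g_u=\deg(X_u),\quad
\widehat g_u=\clip_{[\delta,1]}\Bigl(\frac1{\gamma m}\sum_{v\in V}A_{uv}\Bigr),\quad
w_r=(W(X_r,X_v))_{v\in V},\quad
a_r=(A_{rv}/\gamma)_{v\in V}.
\]
Let $\Delta=\diag(g_v)_{v\in V}$ and $\widehat\Delta=\diag(\widehat g_v)_{v\in V}$. Let $B^*$ have entries $W(X_v,X_w)$ for distinct $v,w\in V$, and zero diagonal. Let $\widehat B$ be the unique minimizer of
\[
\|B-A_V/\gamma\|_\op+n^{-2}\|B\|_{\mathrm F}^2
\]
over symmetric matrices with zero diagonal and entries in $[0,1]$. This strongly convex problem can be solved to any inverse-polynomial accuracy in polynomial time. Define the symmetric matrices
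\[
M=\Delta^{-1}(B^*\Delta^{-1}/m)^{k-2},\qquad
\widehat M=\widehat\Delta^{-1}(\widehat B\widehat\Delta^{-1}/m)^{k-2},
\]
and the equivariant estimator
\[
\hPE(i,j;G)=\clip_{[0,1/\delta]}\Bigl(\frac{a_i^\top\widehat Ma_j}{m\,\widehat g_i}\Bigr).
\]

\paragraph{Sampling of vertices.}
Expanding the product gives
\[
\frac{w_i^\top Mw_j}{m\,g_i}
=m^{1-k}\sum p^{(1)}(X_i,X_{u_1})\,p^{(1)}(X_{u_1},X_{u_2})\cdots p^{(1)}(X_{u_{k-1}},X_j),
\]
where the sum is over tuples in $V^{k-1}$ whose consecutive entries differ. The terms are bounded, and a fraction $O_k(1/m)$ of all tuples has a repeated entry. Lemma~\ref{lem:ustat}, applied given $X_i,X_j$, shows that
\begin{equation}\label{eq:rw1}
\frac{w_i^\top Mw_j}{m\,g_i}-p^{(k)}(X_i,X_j)\preceq n^{-1/2}.
\end{equation}

\paragraph{The inner steps.}
Given $X_u$, the edges at $u$ are i.i.d.\ Bernoulli variables with mean $\gamma g_u$. Lemmas~\ref{lem:bern} and~\ref{lem:norm}(b) give
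\begin{equation}\label{eq:rw2}
\max_u|\widehat g_u-g_u|\preceq d^{-1/2}.
\end{equation}
Given $X$, the matrix $A_V-\gamma B^*$ is a sum of independent centered symmetric matrices of norm at most $1$, and the sum of their expected squares has norm at most $d$. For such a sum, the matrix Bernstein inequality \citep[Theorem~1.4]{Tropp} gives
\[
\Pr\bigl[\|A_V-\gamma B^*\|_\op\ge t\bigr]\le2n\exp\Bigl(-\frac{t^2}{2d+2t/3}\Bigr).
\]
By minimality, $\|\widehat B-B^*\|_\op\le2\|A_V/\gamma-B^*\|_\op+1$. Hence $\|\widehat B-B^*\|_\op/m\preceq d^{-1/2}$.

The matrices $\Delta^{-1}$, $\widehat\Delta^{-1}$, $B^*/m$ and $\widehat B/m$ all have operator norm at most $1/\delta$. Replacing the factors one at a time, and using $\|w_r\|_2^2\le m$, we get
\begin{equation}\label{eq:rw3}
\frac1m|w_i^\top(\widehat M-M)w_j|\le\|\widehat M-M\|_\op\preceq d^{-1/2}.
\end{equation}

\paragraph{The outer steps.}
Condition on $X$ and $A_V$, which fixes $\widehat M$. Suppose first that $k\ge3$. Then every entry of $\widehat M$ lies in $[0,\delta^{1-k}/m]$. Lemma~\ref{lem:bern}, applied to the rescaled rows, gives
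\[
\eta:=\max_{r\in\{i,j\}}\|\widehat M(a_r-w_r)\|_\infty\preceq d^{-1/2}.
\]
Whether or not $i=j$, we have
\[
a_i^\top\widehat Ma_j-w_i^\top\widehat Mw_j
=a_i^\top\widehat M(a_j-w_j)+w_j^\top\widehat M(a_i-w_i).
\]
If $\|a_i\|_1\le2m$, this is at most $3m\eta$ in absolute value. By Chernoff's bound, the complementary event has probability at most $e^{-d/6}$. The clipped estimator has bounded error, so that event contributes $O(1/d)$ to the error norm. Combining this with \eqref{eq:rw1}--\eqref{eq:rw3} yields
\[
\hPE(i,j;G)-p^{(k)}(X_i,X_j)\preceq d^{-1/2}=n^{-\alpha/2}.
\]

Now let $k=2$, $i\ne j$ and $\alpha>1/2$. Then $a_i^\top\widehat Ma_j=\gamma^{-2}\sum_vA_{iv}A_{jv}/\widehat g_v$, with conditional mean $w_i^\top\widehat Mw_j$. Lemma~\ref{lem:bern} with $\pi=\gamma^2$, together with \eqref{eq:rw1}--\eqref{eq:rw3}, gives error $\preceq(n\gamma^2)^{-1/2}=n^{-(\alpha-1/2)}$.

\subsection{The Lower Bounds for Theorem~\ref{thm:walk}}

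All examples have constant features and $\deg\equiv1/2$, so they lie in $\cW_\delta$. Taking $\tau=4\log n$ in Definition~\ref{def:stable} shows that a $\rho$-stable discretization has error below $4Rn^{-\rho}\log n$, except with probability $O(n^{-2})$. This holds uniformly over the domain. To prove $\rho_\alpha\le\beta$, it therefore suffices to find, for each $n$, a graphon on which every estimator has error $\Omega(n^{-\beta})$ with probability $\Omega(1/n)$.

\paragraph{Three or more steps.}
Let $W(x,y)=(1+xy)/2$ on $[-1,1]$ with the uniform measure. Then $p^{(k)}(x,y)=1+3^{1-k}xy$. Put $h=1/(4\sqrt d)$. Fix $X_2,\dots,X_n$ with $X_2\ge1/2$, and compare $X_1=x$ with $X_1=x+h$, where $x\in[0,1/4]$.

The edge probabilities at vertex $1$ lie in $[\gamma/4,3\gamma/4]$ and change by at most $\gamma h/2$. The two laws of $G$ therefore satisfy
\[
\mathrm{KL}\le n\,\frac{(\gamma h/2)^2}{\gamma/16}=4dh^2=\frac14,
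\]
so their total variation distance is below $1/2$. The targets differ by at least $3^{1-k}h/2$. Integrating the two-point bound over $x$ and $X_2,\dots,X_n$ shows that the error is at least $3^{1-k}h/4$ with probability at least $1/128$. Thus $\rho_\alpha(p^{(k)})\le\alpha/2$.

\paragraph{Two steps.}
Let $\chi$ be the disjoint union of $\chi_1=[n]\times\{\pm1\}$ and $\chi_2=\{\pm1\}^n$, with the discrete metric. Each part carries the uniform measure of total mass $1/2$. For $0<\epsilon\le1/4$, define $W$ symmetrically by
\begin{equation}\label{eq:twins}
W\bigl((a,\sigma),z\bigr)=\tfrac12+\epsilon\,\sigma z_a
\qquad\text{for }(a,\sigma)\in\chi_1,\ z\in\chi_2,
\end{equation}
and $W=1/2$ within each part. Every degree is $1/2$, and
\[
p^{(2)}\bigl((a,\sigma),(a,\sigma')\bigr)=1+2\epsilon^2\sigma\sigma'.
\]
Choose $\epsilon^2=\frac1{16}\min\{1,(n\gamma^2)^{-1/2}\}$.

Let $E_\pm$ be the event that $X_1=(a,\sigma)$ and $X_2=(a,\pm\sigma)$ for some $a$ and $\sigma$, and that no other sampled point lies in $\{a\}\times\{\pm1\}$. Then
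\[
\Pr(E_+)=\Pr(E_-)=\frac1{8n}\Bigl(1-\frac1{2n}\Bigr)^{n-2}\ge\frac1{16n}.
\]
On $E_\pm$, condition on $a$, on $\sigma$, and on $X_3,\dots,X_n$ except for the $a$-th coordinates of the points in $\chi_2$. These data have the same law under $E_+$ and $E_-$. The unrevealed coordinates are independent uniform signs, and they affect only the pairs $(A_{1u},A_{2u})$ with $X_u\in\chi_2$. All other edges are independent of these pairs and have the same law under both events.

The pairs are i.i.d., with $\mathrm{Bernoulli}(\gamma/2)$ marginals and covariance $\pm\gamma^2\epsilon^2$. The chi-square divergence of one pair from the product of its marginals is
\[
\Bigl(\frac{\gamma^2\epsilon^2}{\frac\gamma2(1-\frac\gamma2)}\Bigr)^2\le16\gamma^2\epsilon^4 .
\]
So each of the two conditional laws of $G$ has KL divergence at most $16n\gamma^2\epsilon^4\le1/16$ from a common law. By Pinsker's inequality and the triangle inequality, they are within $1/2$ of each other in total variation.

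The targets differ by $4\epsilon^2$. By the two-point bound, every estimator has error at least $2\epsilon^2$ with probability at least $1/(32n)$. Hence $\rho_\alpha(p^{(2)})\le\max\{\alpha-1/2,0\}$.

\paragraph{One step.}
Use \eqref{eq:twins} with $\epsilon=1/4$. With probability at least $1/8$, we have $X_1=(a,\sigma)\in\chi_1$ and $X_2=z\in\chi_2$, and no other point lies in $\{a\}\times\{\pm1\}$. Condition on all latent data except $z_a$. This sign affects only $A_{12}$, so its two values give laws at total variation distance $\gamma/2\le1/2$. The corresponding targets are $1/2$ and $3/2$. Thus $\rho_\alpha(p^{(1)})=0$, which completes the proof of Theorem~\ref{thm:walk}. \qed

\subsection{Proof of Proposition~\ref{prop:raw}}

With probability tending to one, all degrees lie in $[d/3,2d/3]$. We work on this event.

\paragraph{Part (a).}
We have $[P^2]_{ii}\ge3/(2d)$ for every $i$, and $P_{ij}\ge3/(2d)$ for every edge $ij$. Take $j=i$ if $k$ is even, and let $j$ be a neighbor of $i$ if $k$ is odd. Then
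\begin{equation}\label{eq:back}
n[P^k]_{ij}\ge n\bigl(3/(2d)\bigr)^{\lceil k/2\rceil}.
\end{equation}
This is at least $3/2$ when $\lceil k/2\rceil\alpha\le1$. By a union bound, full stability with $\rho>0$ would force all entries to converge uniformly to $1$ in probability.

\paragraph{Part (b).}
Put $\lambda=n/d^2=n^{1-2\alpha}$ and $c=2/(1-2\alpha)$, so that $\lambda^c=n^2$. Let $\mathsf v$ and $\mathsf{pool}$ be the identity, and take the Lipschitz function
\[
\mathsf{logit}(h,h',t)=c\log(1+|t|)+\clip_{[-1,1]}(h')\,\phi(t),
\qquad \phi(t)=\clip_{[0,1]}(t-2).
\]
On $\TT$ the encoding equals $1$, so attention is uniform and $\Theta(\TT)=0$.

On $G$, put $t_{ij}=n[P^3]_{ij}$ and $\omega_{ij}=(1+t_{ij})^c/\sum_l(1+t_{il})^c$. By \eqref{eq:back}, $t_{ij}\ge\lambda$ on every edge. So the denominator of $\omega_{ij}$ is at least $n^2d/3$.

Let $b=\lceil2c\rceil$. Two distinct vertices have at least $b$ common neighbors with probability at most $(n\gamma^2)^b=\lambda^{-b}\le n^{-4}$. We may therefore assume that no pair does. There are then at most $\sum_{u\sim i}[A^2]_{uj}\le(b+1)d$ walks of length three from $i$ to $j$, and so $t_{ij}\le27(b+1)\lambda$. Uniformly in $i$, it follows that
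\[
\max_j\omega_{ij}=O(1/d),\qquad
\sum_{j:\,t_{ij}<3}\omega_{ij}\le\frac{4^cn}{n^2d/3}=o(1).
\]
The output at vertex $i$ is
\[
\frac{\sum_j\omega_{ij}X_je^{X_j\phi(t_{ij})}}{\sum_j\omega_{ij}e^{X_j\phi(t_{ij})}} .
\]
Since $W$ is constant, the $X_j$ are independent uniform signs, independent of $A$. Given $A$, the numerator has mean $\sinh(1)+o(1)$ and the denominator has mean $\cosh(1)+o(1)$. Also $\sum_j\omega_{ij}^2=O(1/d)$, so Hoeffding's inequality and a union bound show that both concentrate, uniformly in $i$. Averaging over $i$ gives $\Theta(G)\to\tanh(1)$ in probability. \qed

\end{document}
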